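\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\textnormal{\textsf{E}}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tc}{T^{\mathrm{c}}}
\newcommand{\Ccom}{\mathcal{C}^{\textnormal{com}}}
\newcommand{\Cind}{\mathcal{C}^{\textnormal{ind}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of an Inner Bound for Multiple-Access Channels
  with Strictly-Causal State Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the improved inner bound of Lapidoth and
  Steinberg for the memoryless multiple-access channel whose IID state
  is revealed strictly causally to both encoders. As in their theorem,
  the alphabets are finite and there are no cost constraints. The
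  proof consists of an elementary sampling rule, one counting
  argument, and the coding theorem for channels without state. It
  needs no Wyner-Ziv coding, no Markov lemma, no terminating blocks,
  and no separate treatment of degenerate channels.

  Under the same restrictions, the argument also yields the two-user
  inner bound of Li, Simeone, and Yener for two independent states,
  each revealed strictly causally to one encoder.
\end{abstract}

\section{Introduction}

As far as capacity is concerned, the past values of an independent and
identically distributed (IID) state are useless to the encoder of a
memoryless single-user channel. Lapidoth and Steinberg discovered that
they can be useful on the multiple-access channel (MAC). This is so
when both encoders observe one state sequence (the single-state
scenario) \cite{IZS10}, and also when each observes one of two
independent sequences (the double-state scenario) \cite{ISIT10}.

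The subject of this note is their improved inner bound for the
single-state scenario \cite[Theorem~2]{LS11}; see also \cite{LS13}. The
proof sketched in \cite{LS11} combines distributed Wyner-Ziv coding
\cite{Gastpar}, coding for the MAC with a common message, and backward
decoding. Most of its length goes into getting the backward decoder
started. Three extra blocks deliver the last state descriptions, and
two lemmas dispose of the channels on which these blocks would fail.

Our proof departs from theirs in three ways. First, the descriptions
are sampled so that the sequences in a block are \emph{exactly} IID
with the prescribed law. The law of large numbers then does the work
of the covering and Markov lemmas. Second, the descriptions are not
binned, and a single count replaces the separate source-coding and
channel-coding analyses. Third, we do not decode the blocks but only
bound the receiver's equivocation. The last descriptions can then
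remain unsent, and the rate constraints need no slack, so boundary
points and zero rates are treated like all other points.

These devices have precedents. Unbinned descriptions are a feature of
noisy network coding \cite{NNC}, which was applied, with decoding
across all blocks, to the double-state scenario in \cite{LSY} and to a
cooperative MAC in \cite{ZPS}. Closest to our count are the
block-by-block analyses of Wu and Xie \cite{WuXie}, of Hou and Kramer
\cite{HouKramer}, and, for a MAC with feedback and state estimation,
of X.~Li \emph{et al.}~\cite{XLi}. These select descriptions by joint
typicality and append terminating blocks. Our sampling rule is a
variant of that of Bennett \emph{et al.}~\cite{BSST}, and exact
sampling is used in place of covering arguments in \cite{LiAnan}. An
outer code is placed around an inner relaying scheme in \cite{ADT}, and
a recent preprint on broadcast channels \cite{BC} combines an outer
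code with a bounded charge for a terminal variable, as we do. What we
add is the combination, which reduces the theorem to two short lemmas.

Throughout, all alphabets (including the auxiliary ones) are finite,
rates are nonnegative, and logarithms are to base two. There are no
cost constraints. Boldface denotes $n$-sequences, and $P^n$ is the
$n$-fold product of the probability mass function (PMF)~$P$.

\subsection{The Single-State Scenario}

The channel $P_{Y|W,X_1,X_2}$ is memoryless, and the states
$W_1,W_2,\ldots$ are IID according to $P_W$. The messages $M_1,M_2$ are
uniform, independent of each other, and independent of the states. At
time~$i$, Transmitter~$k$ sends a function of
$(M_k,W_1,\ldots,W_{i-1})$. The receiver guesses $(M_1,M_2)$ from the
channel outputs alone. The capacity region $\Ccom$ is the closure of
the set of rate pairs at which the average probability of error can be
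made to vanish as the blocklength grows.

\subsection{The Double-State Scenario}

Here the state is a pair $W=(S_1,S_2)$ with independent components,
and Transmitter~$k$ sees only the past values of $S_k$. Everything else
is unchanged. We write $\Cind$ for the capacity region.

\section{The Single-State Scenario}
\label{sec:single}

Consider joint PMFs of the form
\begin{equation}
  \label{eq:pmf}
  P_W P_U P_{X_1|U} P_{X_2|U} P_{V|W} P_{V_1|W,X_1} P_{V_2|W,X_2}
  P_{Y|W,X_1,X_2}.
\end{equation}
The inner bound to be proved is the following.

\begin{theorem}[{\cite[Theorem~2]{LS11}}]
  \label{thm:LS}
  The pair $(R_1,R_2)$ is in $\Ccom$ whenever a PMF of the form
  \eqref{eq:pmf} and numbers $\rho_0,\rho_1,\rho_2\geq 0$ satisfy
  \begin{subequations}
    \label{eq:chan}
    \begin{align}
      R_1+\rho_1 &\leq I(X_1;Y,\bar V|X_2,U)\\
      R_2+\rho_2 &\leq I(X_2;Y,\bar V|X_1,U)\\
      R_1+R_2+\rho_1+\rho_2 &\leq I(X_1,X_2;Y,\bar V|U)\\
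      R_1+R_2+\rho_0+\rho_1+\rho_2 &\leq I(X_1,X_2;Y,\bar V)
    \end{align}
  \end{subequations}
  and
  \begin{subequations}
    \label{eq:src}
    \begin{align}
      \rho_1 &\geq I(X_1,W;V_1|V,V_2,Y)\\
      \rho_2 &\geq I(X_2,W;V_2|V,V_1,Y)\\
      \rho_0 &\geq I(W;V|V_1,V_2,Y)\\
      \rho_1+\rho_2 &\geq I(X_1,X_2,W;V_1,V_2|V,Y)\\
      \rho_0+\rho_1 &\geq I(X_1,W;V,V_1|V_2,Y)\\
      \rho_0+\rho_2 &\geq I(X_2,W;V,V_2|V_1,Y)\\
      \rho_0+\rho_1+\rho_2 &\geq I(X_1,X_2,W;\bar V|Y),
    \end{align}
  \end{subequations}
  where $\bar V=(V,V_1,V_2)$.
\end{theorem}

In \cite{LS11} the numbers $\rho_0,\rho_1,\rho_2$ are called
$R_0,R_0^{(1)},R_0^{(2)}$, and the pair is called achievable. As usual
for an inner bound with nonstrict inequalities, we read this as
membership in the (closed) capacity region.

Only four consequences of these eleven inequalities are needed. Put
$X_0=U$ and $V_0=V$, so that $P_{V_0|W,X_0}=P_{V|W}$, and define
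\[
  A_k=(X_k,V_k),\qquad h_k=H(V_k|W,X_k),\qquad k=0,1,2.
\]
For $T\subseteq\{0,1,2\}$ with complement $\Tc$, write
$X_T=(X_k)_{k\in T}$, and likewise $V_T$ and $A_T$. Let $h_T$ and
$\rho_T$ be the sums of $h_k$ and of $\rho_k$ over $k\in T$, and let
$R_T$ be the sum of $R_k$ over $k\in T\setminus\{0\}$.

\begin{theorem}
  \label{thm:four}
  The pair $(R_1,R_2)$ is in $\Ccom$ whenever a PMF of the form
  \eqref{eq:pmf} satisfies
  \begin{equation}
    \label{eq:four}
    R_T+H(A_T|A_{\Tc},Y)\leq H(X_T|X_{\Tc})+h_T
  \end{equation}
  for each of the four sets $T=\{1\},\{2\},\{1,2\},\{0,1,2\}$.
\end{theorem}

\begin{remark}
  Theorem~\ref{thm:four} implies Theorem~\ref{thm:LS}.
\end{remark}
\begin{IEEEproof}
  For each of the four sets, \eqref{eq:chan} and \eqref{eq:src} give
  \begin{align*}
    R_T+\rho_T &\leq H(X_T|X_{\Tc})-H(X_T|X_{\Tc},\bar V,Y),\\
    \rho_T &\geq H(V_T|V_{\Tc},Y)-h_T.
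  \end{align*}
  The second line uses $H(V_T|W,X_{T\setminus\{0\}},V_{\Tc},Y)=h_T$,
  which holds by \eqref{eq:pmf}. To obtain \eqref{eq:four}, eliminate
  $\rho_T$ and note that, by the chain rule,
  \[
    H(A_T|A_{\Tc},Y)\leq H(V_T|V_{\Tc},Y)+H(X_T|X_{\Tc},\bar V,Y).
  \]
\end{IEEEproof}

We now prove Theorem~\ref{thm:four}. The first lemma shows how to pick
from a shuffled list an entry that has a prescribed law and yet
appears early.

\begin{lemma}
  \label{lem:sample}
  Let $p$ be a PMF on a finite set $\Omega$ that takes at most $d$
  distinct positive values. Let $\pi(1),\ldots,\pi(|\Omega|)$ be a
  uniformly random ordering of $\Omega$, let the ``trial''
  $\tau\sim p$ be independent of it, and let $J$ be the least $j$ with
  $p(\pi(j))=p(\tau)$. Then
  \[
    \pi(J)\sim p \qquad\text{and}\qquad
    \E\bigl[J/p(\pi(J))\bigr]\leq d\,|\Omega|.
  \]
\end{lemma}
\begin{IEEEproof}
  Suppose that $p$ takes the value $q>0$ on exactly $s\geq1$ elements.
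  The event $p(\tau)=q$ has probability $sq$. Given this event,
  $\pi(J)$ is by symmetry uniform over those $s$ elements, so each of
  them is picked with overall probability~$q$. Also, each of the other
  elements precedes all $s$ of them with probability $1/(s+1)$, so the
  conditional mean of $J$ is $1+(|\Omega|-s)/(s+1)\leq|\Omega|/s$. The
  event thus contributes at most $sq\cdot|\Omega|/(sq)=|\Omega|$ to the
  expectation.
\end{IEEEproof}

\medskip
\noindent\textbf{The inner scheme:} Fix a PMF \eqref{eq:pmf} and rates
satisfying \eqref{eq:four}. We use $B$ blocks of length~$n$. Each block
carries a \emph{label}
\[
  \ell=(m_1,m_2,j_0,j_1,j_2),
\]
where $1\leq m_k\leq\lceil 2^{nR_k}\rceil$ and
$1\leq j_k\leq|\set{V}_k|^n$. A label has three \emph{keys},
\[
  \ell_0=j_0,\quad \ell_1=(j_0,j_1,m_1),\quad \ell_2=(j_0,j_2,m_2).
\]
Every block has its own codebook, consisting of the following objects.
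All draws are independent, apart from the indicated conditioning on
$\vect{x}_0$.
\begin{itemize}
\item For each $\ell_0$, a codeword $\vect{x}_0(\ell_0)\sim P_U^n$. For
  $k=1,2$ and each $\ell_k=(j_0,j_k,m_k)$, a codeword
  $\vect{x}_k(\ell_k)\sim P^n_{X_k|U}(\cdot|\vect{x}_0(j_0))$.
\item For $k=0,1,2$ and each $\ell_k$, a uniformly random ordering
  $\vect{v}_k(\ell_k,1),\vect{v}_k(\ell_k,2),\ldots$ of the whole set
  $\set{V}_k^n$.
\item For $k=0,1,2$ and each
  $(\vect{w},\vect{x})\in\set{W}^n\times\set{X}_k^n$, a trial
  $\tau_k(\vect{w},\vect{x})\sim
  P^n_{V_k|W,X_k}(\cdot|\vect{w},\vect{x})$.
\end{itemize}
Let $C$ denote the collection of the $B$ codebooks.

The message $M_k$ consists of $B$ independent uniform parts
$M_k^{(b)}$. The label of Block~$b$ is
\[
  L^{(b)}=\bigl(M_1^{(b)},M_2^{(b)},J^{(b-1)}\bigr),
\]
where $J^{(0)}=(1,1,1)$ and the later triples are defined as follows.
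Let $L_0,L_1,L_2$ be the keys of $L^{(b)}$, and put
$\vect{X}_k=\vect{x}_k(L_k)$. The transmitters send $\vect{X}_1$ and
$\vect{X}_2$. Let $\vect{W}$ and $\vect{Y}=\vect{Y}^{(b)}$ be the states
and outputs of the block. For $k=0,1,2$, let $J_k^{(b)}$ be the index
that Lemma~\ref{lem:sample} produces from the PMF
\[
  p_k=P^n_{V_k|W,X_k}(\cdot|\vect{W},\vect{X}_k),
\]
the ordering $\vect{v}_k(L_k,\cdot)$, and the trial
$\tau_k(\vect{W},\vect{X}_k)$. Put
$\vect{V}_k=\vect{v}_k(L_k,J_k^{(b)})$.

If Transmitter~$k$ knows $L_k$ when the block begins, then it also
knows $L_0$, and it can compute $J_0^{(b)}$ and $J_k^{(b)}$ when the
block ends. It therefore knows its next key. By induction, the scheme
is strictly causal.

\begin{lemma}
  \label{lem:block}
  For fixed $B$ and every $1\leq b\leq B$,
  \[
    H\bigl(L^{(b)}\bigm|J^{(b)},\vect{Y}^{(b)},C\bigr)=o(n),
    \qquad n\to\infty.
  \]
\end{lemma}
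\begin{IEEEproof}
  Write $L=L^{(b)}$ and fix $\eps>0$. Call a tuple of $n$-sequences
  corresponding to $(A_0,A_1,A_2,Y)$ \emph{typical} if every
  subcollection $\vect{z}$ of its seven sequences satisfies
  $|\log P_Z^n(\vect{z})+nH(Z)|\leq n\eps$, where $Z$ denotes the
  corresponding random variables. Let $\set{L}$ be the list of all
  labels $\ell$ such that
  \begin{equation}
    \label{eq:small}
    j_k\leq|\set{V}_k|^n\,2^{-n(h_k-2\eps)},\qquad k=0,1,2,
  \end{equation}
  and
  \begin{equation}
    \label{eq:typ}
    \Bigl(\bigl(\vect{x}_k(\ell_k),\vect{v}_k(\ell_k,J_k^{(b)})
    \bigr)_{k=0}^{2},\,\vect{Y}\Bigr)\ \text{is typical.}
  \end{equation}
  The list is a function of $(J^{(b)},\vect{Y},C)$.

  \emph{The true label is listed with probability tending to one.}
  The label $L$ is independent of the codebook and the states of
  Block~$b$. Given $L$, the triple
  $(\vect{X}_0,\vect{X}_1,\vect{X}_2)$ thus has law $P^n_{U,X_1,X_2}$
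  and is independent of $\vect{W}$. Given also these four sequences,
  the three orderings in use, the three trials in use, and $\vect{Y}$
  are independent, and $\vect{V}_k\sim p_k$ by Lemma~\ref{lem:sample}.
  Hence, in every block,
  \begin{equation}
    \label{eq:iid}
    (\vect{W},\vect{X}_0,\vect{X}_1,\vect{X}_2,
    \vect{V}_0,\vect{V}_1,\vect{V}_2,\vect{Y})
  \end{equation}
  is IID according to \eqref{eq:pmf}. By the law of large numbers, $L$
  satisfies \eqref{eq:typ} with probability tending to one.

  As to \eqref{eq:small}, it holds for $J^{(0)}$ because
  $h_k\leq\log|\set{V}_k|$. For $b>1$, consider Block~$b-1$. Every
  value of $p_k$ is a product of $n$ entries of the matrix
  $P_{V_k|W,X_k}$, so Lemma~\ref{lem:sample} applies with
  $d=(n+1)^{|\set{V}_k||\set{W}||\set{X}_k|}$. By Markov's inequality,
  \[
    J_k^{(b-1)}\leq 2^{n\eps}\,|\set{V}_k|^n\,p_k(\vect{V}_k)
  \]
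  except with probability at most $d\,2^{-n\eps}$, which tends to
  zero. By the law of large numbers,
  $p_k(\vect{V}_k)\leq 2^{-n(h_k-\eps)}$ with probability tending to
  one. Together these give \eqref{eq:small}.

  \emph{Few other labels are listed.} Condition on $L$, on $J^{(b)}$,
  and on the tuple \eqref{eq:iid} of Block~$b$. The \emph{class} of a
  label $\ell\neq L$ is $T=\{k:\ell_k\neq L_k\}$. Since $j_0$ is part
  of every key, $T$ is one of the four sets in
  Theorem~\ref{thm:four}. A label of class $T$ is determined by its
  entries $j_k$ and $m_k$ with $k\in T$, so at most
  \begin{equation}
    \label{eq:count1}
    4\cdot 2^{n(R_T-h_T+6\eps)}\prod_{k\in T}|\set{V}_k|^{n}
  \end{equation}
  such labels satisfy \eqref{eq:small}.

  Fix one of them. For $k\notin T$, the sequences tested in
  \eqref{eq:typ} are $\vect{X}_k$ and $\vect{V}_k$. For $k\in T$, they
  come from a codeword and an ordering that were not used in the
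  block. These codewords are therefore drawn conditionally on
  $\vect{X}_0$ if $0\notin T$, and entirely afresh if $0\in T$. Each
  $\vect{v}_k(\ell_k,J_k^{(b)})$ with $k\in T$ is a given entry of an
  independent ordering and is thus uniform. Because $X_1$ and $X_2$ are
  independent given $U$, the joint PMF of the tested sequences with
  $k\in T$ is in all four cases
  \[
    P^n_{X_T|X_{\Tc}}(\vect{x}_T|\vect{X}_{\Tc})
    \prod_{k\in T}|\set{V}_k|^{-n}.
  \]
  Any value $(\vect{x}_T,\vect{v}_T)$ that makes the tuple typical
  consequently has probability at most
  \begin{equation}
    \label{eq:count2}
    2^{-n(H(X_T|X_{\Tc})-2\eps)}\prod_{k\in T}|\set{V}_k|^{-n}.
  \end{equation}
  The number of such values is at most
  \begin{equation}
    \label{eq:count3}
    2^{n(H(A_T|A_{\Tc},Y)+2\eps)},
  \end{equation}
  because $P^n_{A_T|A_{\Tc},Y}$ assigns to each of them at least the
  reciprocal of this number.

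  The expected number of listed labels of class $T$ is at most the
  product of \eqref{eq:count1}, \eqref{eq:count2}, and
  \eqref{eq:count3}. The alphabet sizes cancel, and by \eqref{eq:four}
  the product is at most $4\cdot2^{10n\eps}$. The number $N$ of listed
  labels other than $L$ thus satisfies $\E[N]\leq16\cdot2^{10n\eps}$.

  \emph{The entropy is small.} There are $2^{O(n)}$ labels in all.
  Revealing whether $L\in\set{L}$, as in the proof of Fano's
  inequality, and then using Jensen's inequality, we obtain
  \begin{align*}
    &H(L|J^{(b)},\vect{Y},C)\\
    &\qquad\leq 1+\Pr[L\notin\set{L}]\cdot O(n)+\E[\log(1+N)]\\
    &\qquad\leq 10n\eps+o(n).
  \end{align*}
  The scheme does not depend on $\eps$, so the lemma follows.
\end{IEEEproof}

\medskip
\noindent\textbf{An outer code in place of termination:} Let
$G=(\vect{Y}^{(1)},\ldots,\vect{Y}^{(B)})$ and
$\gamma=1+\log(|\set{V}_0||\set{V}_1||\set{V}_2|)$. Apply the chain
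rule in the order $J^{(B)},L^{(B)},\ldots,L^{(1)}$. Since the labels
contain the messages, and since $L^{(b+1)}$ contains $J^{(b)}$,
\begin{align}
  &H(M_1,M_2|G,C)\nonumber\\
  &\qquad\leq H(J^{(B)})
   +\sum_{b=1}^B H\bigl(L^{(b)}\bigm|J^{(b)},\vect{Y}^{(b)},C\bigr)
   \nonumber\\
  &\qquad\leq n\gamma,
  \label{eq:equiv}
\end{align}
where the last step holds by Lemma~\ref{lem:block} for fixed $B$ and
large~$n$. Fix such an $n$ and a realization of $C$ for which the
conditional entropy is at most $n\gamma$. The messages are independent
of $C$, so for this realization
\begin{equation}
  \label{eq:mi}
  I(M_k;G)\geq nBR_k-n\gamma,\qquad k=1,2.
\end{equation}

Now run this fixed scheme repeatedly, restarting from $J^{(0)}$ every
$nB$ channel uses. Because the states are IID, the result is a
memoryless MAC \emph{without state}, with inputs $M_1,M_2$ and
output~$G$. By the ordinary MAC coding theorem \cite[Sec.~15.3]{CT},
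its capacity region contains all the pairs with
$r_1\leq I(M_1;G|M_2)$, $r_2\leq I(M_2;G|M_1)$, and
$r_1+r_2\leq I(M_1,M_2;G)$. As $M_1$ and $M_2$ are independent, these
include all the pairs with $r_k\leq I(M_k;G)$, $k=1,2$.

A code for this MAC is a strictly-causal code for the original channel
with $nB$ times the blocklength. Other blocklengths are reached by
padding. By \eqref{eq:mi}, $\Ccom$ therefore contains the pair with
components
\[
  \max\{R_k-\gamma/B,\,0\},\qquad k=1,2.
\]
Since $\Ccom$ is closed, letting $B\to\infty$ proves
Theorem~\ref{thm:four}, and with it Theorem~\ref{thm:LS}.
\hfill$\blacksquare$

\medskip
For completeness, we condense the example by which \cite{LS11} shows
that Theorem~\ref{thm:LS} can improve on \cite{IZS10}.

\begin{example}[\cite{LS11}]
  Let the state $W$ consist of two IID bits $W(0),W(1)$ of entropy
  $1/2$, let the inputs be binary, and let
  $Y=(X_1\oplus W(X_2),X_2)$. Take $U,V,V_1$ constant, $V_2=W(X_2)$, and
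  independent uniform inputs. The right-hand sides of \eqref{eq:chan}
  are then $1,1,2,2$, and $(\rho_0,\rho_1,\rho_2)=(0,0,1/2)$ satisfies
  \eqref{eq:src}. Hence $(1,1/2)\in\Ccom$.

  In the bound of \cite{IZS10}, the pair $(V,W)$ is independent of
  $(U,X_1,X_2)$, and the constraints include
  \begin{align*}
    R_1&\leq I(X_1;Y|X_2,U,V),\\
    R_2&\leq I(X_2;Y|X_1,U,V),\\
    R_1+R_2&\leq I(X_1,X_2,V;Y)-I(V;W).
  \end{align*}
  Suppose that $R_1=1$ and $R_2>0$. By the second constraint, $X_2$
  takes both values. The first gives
  $1\leq1-\sum_x P_{X_2}(x)H(W(x)|V)$, so $V$ determines $W$. The third
  then gives $R_1+R_2\leq2-1$, a contradiction. Convex combinations do
  not help, because $R_1$ never exceeds~$1$.
\end{example}

\section{The Double-State Scenario}

The same proof gives the two-user bound of Li, Simeone, and Yener,
here without cost constraints.

\begin{theorem}[\cite{LSY}]
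  The pair $(R_1,R_2)$ is in $\Cind$ whenever a PMF of the form
  \[
    P_{S_1}P_{S_2}P_{X_1}P_{X_2}P_{V_1|S_1,X_1}P_{V_2|S_2,X_2}
    P_{Y|S_1,S_2,X_1,X_2}
  \]
  satisfies
  \begin{equation}
    \label{eq:LSY}
    R_T\leq I(X_T,V_T;Y|X_{\Tc},V_{\Tc})-\sum_{k\in T}I(V_k;S_k|X_k)
  \end{equation}
  for $T=\{1\},\{2\},\{1,2\}$, with complements taken in $\{1,2\}$.
\end{theorem}
\begin{IEEEproof}
  Use the scheme of Section~\ref{sec:single} with $W=(S_1,S_2)$ and
  with $U$ and $V$ constant. For $k=1,2$, the PMF $p_k$ depends only on
  $(\vect{S}_k,\vect{X}_k)$, so the trials can be indexed by
  $(\vect{s}_k,\vect{x})$ instead of $(\vect{w},\vect{x})$ without
  affecting the analysis. As $J_0^{(b)}$ is always~$1$, Transmitter~$k$
  then needs only its own state sequence. Since $A_1$ and $A_2$ are now
  independent,
  \[
    H(X_T|X_{\Tc})+h_T=H(A_T|A_{\Tc})-\sum_{k\in T}I(V_k;S_k|X_k),
  \]
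  so \eqref{eq:four} becomes \eqref{eq:LSY}. The condition for
  $\{0,1,2\}$ coincides with that for $\{1,2\}$.
\end{IEEEproof}

\section{Summary}

We have proved the inner bound of \cite{LS11}, including its boundary,
for every finite-alphabet MAC with an IID state known strictly causally
to both encoders. Exact sampling makes each block IID, and one count
shows that the outputs of a block and the indices it produces nearly
determine its label. The remaining uncertainty is essentially that of
the last indices, and an outer code removes it at a vanishing cost in
rate. With the common description omitted, the same argument gives the
two-user bound of \cite{LSY} in the absence of cost constraints.

\end{document}
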